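# Which Flow Controls Are Safe in Every Network of FIFO Queues?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fluid networks of FIFO servers in which flow-controlled sessions share every server with constant-rate traffic, and the maximal injection rates are strictly feasible. We ask which flow controls let every such network recover from congestion. The answer is a test on a single session. Call a flow control *passive* if no temporary pattern of delays makes its traffic leave with less entropy than it entered with. Under passive controls, every such network recovers from every finite disturbance. If a control satisfies three regularity conditions and is not passive, then in some such network every trajectory oscillates forever after one disturbance. This network is heavily loaded, has non-simple routes, and has propagation delays on constant-rate traffic only.

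By this test, a control that sees only a congestion bit is passive exactly when its rate is nondecreasing within each period of congestion. Setting the rate as a decreasing Lipschitz function of the session's backlog, with a positive floor, is passive. Setting it as such a function of the delay is not, if the function ever falls faster than the inverse square root.

**Keywords:** flow control, FIFO, stability, entropy, passivity.

## I. Introduction

This paper asks when an end-to-end flow control can be trusted in a network of queues. Most convergence results for TCP, following Kelly et al. [9], let the congestion at a server depend on the injection rates of the sessions that use it. Queues reshape traffic, however, and a server responds to what actually arrives. Andrews and Slivkins [3] showed that once this is modeled, a large family of TCP-like controls can oscillate although the injection rates never overload a server. Some of their servers use priorities, and they conjectured that FIFO servers would suffice.

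For FIFO there is reason to expect that the outcome depends on the control. If the injection rates are constant and strictly feasible, Bramson [4] proved that the network drains. If an adversary varies them within feasible bounds, the network can be unstable [1], [2]. A flow control lies between these cases, since it varies the rates only in response to the network. We look for the dividing line: *which flow controls let every FIFO network recover?*

Suppose that the fluid a session injects at time $t$ is delayed by $D(t)$, and that its control responds with injection rate $x(t)$. We show that, for regular controls, the question is decided by the sign of
$$\Gamma(D)=\int x(t)\,\log\bigl(1+D'(t)\bigr)\,dt. \tag{1}$$
If $\Gamma$ is never positive, all networks recover. If it is positive for even one $D$, however slightly, then a network can be built that imposes approximately this delay again and again, and uses the response to sustain its own congestion.

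### A. The model: network dynamics

A network has finitely many servers and sessions. Each session has a *cap* $\lambda>0$ and a *route*, which is a finite sequence of servers. As in [3], a route may visit a server several times. The *load* $L_Q$ of server $Q$ is the sum of the caps over all visits to $Q$. We always assume that it is strictly less than the service rate $\mu_Q$.

Fix a server. Let $h(t)$ be its *height*, that is, its backlog divided by $\mu$, and let $e(t)=t+h(t)$ be its *exit map*. For each visit $k$, let $a_k$ and $d_k$ be the arrival and departure rates, and put $A=\sum_k a_k$. The FIFO dynamics are
$$h'=A/\mu-1\ \text{ where } h>0,\qquad A\le\mu\ \text{ where } h=0,\qquad d_k(e(t))\,e'(t)=a_k(t). \tag{2}$$
Heights are Lipschitz, rates are bounded, and statements about rates hold almost everywhere. It follows that $\sum_k d_k\le\mu$, with equality where $h>0$.

There are two kinds of sessions. A *background* session injects at its cap, and may have propagation delays between its visits. A *controlled* session runs a flow control and has no propagation delays. We assume that every server is the first server of some background session. This keeps $e'$ bounded away from zero.

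Up to time $0$ all queues are empty and all sessions flow at their caps. A *disturbance* is extra fluid injected by background sessions, at a bounded rate, during a bounded time interval after time $0$. A *trajectory* is a solution of the resulting equations for all times.

### B. The model: general flow control

A *delay profile* is a Lipschitz function $D:\mathbb R\to[0,\infty)$ that vanishes on a left half-line and has $1+D'$ bounded away from zero. Fluid injected at time $t$ is delivered at time $e_D(t)=t+D(t)$. In a network, $e_D$ is the composition of the exit maps along the route.

The session is *congested* at time $t$ if $D(t)>0$. In a network this means that some queue on its route is nonempty. Its *measured delay* is $R(t)=t-e_D^{-1}(t)$, the delay of the fluid now being delivered.

A *flow control* assigns to each delay profile a measurable function $x[D]:\mathbb R\to[0,1]$, and a session with cap $\lambda$ injects at rate $\lambda x[D]$. We require that $x[0]=1$ and that the assignment commute with time shifts. We also require causality: up to time $t$, the function $x[D]$ is determined by the deliveries so far, that is, by the function $\min(e_D,t)$.

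**Definition.** A flow control is *passive* if $\Gamma(D)\le0$ for every delay profile $D$ of bounded support, where $x=x[D]$ in (1).

For the converse direction we need three further properties. A flow control is *regular* if it satisfies the following.

- **(R1)** *Bounded variation.* The variation of $x[D]$ on intervals of unit length is bounded, uniformly in $D$.
- **(R2)** *Robustness.* There is a time $T_0$ with the following property. Let $D$ vanish on $(-\infty,0]$, and let $b>0$. Suppose that $D_n\to D$ uniformly on $[-T_0,b]$, and that the measure of $\{t\in[-T_0,b]:D_n(t)>0=D(t)\}$ tends to $0$. Then $x[D_n]\to x[D]$ in $L^1[0,b]$.
- **(R3)** *Settling.* There is a constant $x_\infty$ such that $x[D](t)\to x_\infty$ as $R(t)\to\infty$, uniformly in $D$ and $t$.

For example, let the rate fall additively or exponentially toward a floor in $[0,1)$ while the session is congested, and rise additively to $1$ otherwise. These are fluid versions of the AIAD and AIMD controls [7], the main examples in [3]. They are regular (Section VI). We omit the third mode of [3], in which a session holds its rate at a saturated but empty server.

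### C. The main results

**Theorem 1.** *Suppose that each controlled session of a network runs a passive flow control. The controls may differ and need not be regular. Then after any disturbance, on every trajectory, the total time during which some queue is nonempty is finite, and all heights tend to $0$.*

**Theorem 2.** *Suppose that a regular flow control is not passive. Then there are a network whose controlled sessions all run it, a disturbance, and constants $c_0,C_0>0$ such that every trajectory oscillates forever. Specifically, every interval $[t,t+C_0]$ with $t\ge0$ contains a moment when all queues are empty and a moment when some height is at least $c_0$. Moreover, the long-run average of the total controlled injection rate is bounded away from the total cap of those sessions.*

Thus, wherever the dynamics are defined (see Section I-D), a regular control lets every network recover if and only if it is passive. The test is easy to apply.

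**Theorem 3.** *Let $f:[0,\infty)\to[0,1]$ be Lipschitz and nonincreasing, with $f(0)=1$.*

*(a) Suppose that $x[D]$ depends only on the set $\{D>0\}$. Then the control is passive if and only if, for every $D$ of bounded support, $x[D]$ is nondecreasing on each maximal open interval of congestion, up to a null set.*

*(b) Let $q(t)=\int_{t-R(t)}^t x$ be the session's backlog per unit of cap. If $\inf f>0$, the rule $x(t)=f(q(t))$ is regular and passive.*

*(c) The rule $x(t)=f(R(t))$ is regular. It is not passive if $-rf'(r)>f(r)/2$ for some $r>0$.*

By (a), it is safe to drop to half the cap the moment congestion begins and to stay there until it ends. AIAD and AIMD are unsafe for all parameter values, even if the rate never falls below 99% of the cap. By (c), the rule $x=\min(1,\mathrm{const}/R)$ is unsafe; this rule applies the equilibrium relation of TCP Vegas [11] directly.

### D. Remarks

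Ignoring congestion is passive by Theorem 3(a). The network of Theorem 2 would therefore recover if its flow control were switched off.

The entropy that we use is Bramson's [4]. The form of its derivative as a sum of relative entropies also appears in Bramson, D'Auria and Walton [6]. Those papers have constant injection rates. Theorem 1 extends the argument to feedback, and Theorem 2 shows that for regular controls this one entropy accounts for every guarantee that holds in all our networks.

Wen and Arcak [13] use passivity as a sufficient condition in models driven by injection rates. Converse passivity theorems, such as those of Colgate and Hogan [8] and Khong and van der Schaft [10], choose a destabilizing environment from a broad class of passive systems. Our environment must be built from FIFO servers and constant-rate sessions, and this is the main difficulty. Tang et al. [12] model the different rates of a flow at different links and find instabilities for particular window-based controls. We know of no earlier necessary and sufficient condition that ranges over flow controls in FIFO networks.

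From [3] we borrow two ideas: a row of gadgets through which one session loops many times, and a server that replenishes the row. Our limit equations are a deterministic analogue of the heavy-traffic limits of Bramson [5] and Williams [14].

Theorem 2 does not establish the conjecture of [3] as stated there. Our network has background sessions, some with propagation delays, and its loads are close to the service rates. We do not claim exact periodicity.

Theorems 1 and 2 concern all trajectories, so we never need uniqueness. Trajectories exist whenever $x[D]$ depends continuously on $D$, from locally uniform convergence to local $L^1$ convergence, as in Theorem 3(b,c). To see this, insert a lag $1/n$ into every link and every control, which makes the equations explicit, and apply the Arzelà–Ascoli theorem to the heights and cumulative flows. The same argument, on successive intervals, covers any control with a positive reaction lag. Adding such a lag to AIAD or AIMD leaves it regular and not passive. For instantaneous on/off feedback we do not prove existence.

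### E. Preliminaries

Let $\varphi(z)=z\log z-z+1\ge0$. A flow with cap $\lambda$ and rate $\lambda z(t)$ has *entropy* $\lambda\int\varphi(z)$, which measures its deviation from the cap. If a session injects at rate $\lambda x$ and is delivered at rate $\lambda y$, then $y(e_D)e_D'=x$. For $D$ of bounded support, a change of variables gives
$$\int\bigl(\varphi(x)-\varphi(y)\bigr)=\int x\log(1+D'). \tag{3}$$
So a control is passive when delays can never lower the entropy of its traffic.

For a server, define the *stored entropy*
$$W(t)=(\mu-L)h(t)+\sum_k\lambda_k\int_t^{e(t)}\varphi(d_k/\lambda_k).$$
It is nonnegative, and it vanishes when the queue is empty.

**Lemma 4** (after [4]). *At every server,*
$$W'+\mu\varphi(e')=\sum_k\lambda_k\varphi(a_k/\lambda_k)-\sum_k\lambda_k\varphi(d_k/\lambda_k).$$

*Proof.* By (2), the upper limit of the $k$-th integral contributes $\lambda_k\varphi(a_k/\lambda_k)-a_k\log e'+\lambda_kh'$ to $W'$. Almost everywhere, either $A=\mu e'$ or $e'=1$. Hence $A\log e'=\mu e'\log e'=\mu\varphi(e')+\mu h'$. Summing over $k$ gives the claim. ∎

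The same change of variables bounds the flow in excess of the cap. For $s<t$,
$$\int_{e(s)}^{e(t)}(d_k-\lambda_k)^+=\int_s^t(a_k-\lambda_ke')^+\le\int_s^t(a_k-\lambda_k)^++\lambda_k\int_s^t(h')^-. \tag{4}$$

### F. Organization of the paper

Section II proves Theorem 1. Section III outlines the oscillating network. Section IV describes its basic gadget, and Section V assembles the gadgets and proves Theorem 2. Section VI proves Theorem 3, and Section VII lists open questions. Two limit lemmas are proved in the Appendix.

## II. Recovery under Passive Control

Sum Lemma 4 over all servers. A link with a propagation delay stores the entropy of the flow in transit, which is also nonnegative. The internal flows cancel, leaving
$$\sum_Q\mu_Q\int_0^t\varphi(e_Q')\le\sum_S\lambda_S\int_0^t\bigl(\varphi(x_S)-\varphi(y_S)\bigr), \tag{5}$$
where $\lambda_Sx_S$ and $\lambda_Sy_S$ are the injection and delivery rates of session $S$.

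Let $\Theta(t)$ be the time in $[0,t]$ during which a server is nonempty, summed over the servers.

**Lemma 5.** *Under any flow controls, $\Theta(t)\le C\bigl(1+\sum_Q\int_0^t\varphi(e_Q')\bigr)$, where $C$ depends only on the network and the disturbance.*

*Proof.* Only the disturbance injects above the caps. Applying (4) along each route therefore gives, for every visit $k$,
$$\int_0^t(d_k-\lambda_k)^+\le C\Bigl(1+\sum_Q\int_0^t(h_Q')^-\Bigr).$$
A nonempty server has $\sum_k(d_k-\lambda_k)=\mu-L>0$. So $\Theta(t)$ satisfies the same bound with a larger $C$.

Since $\varphi(z)\ge(1-z)^2/2$ on $[0,1]$, we have $(h')^-\le\beta\mathbf 1_{\{h>0\}}+\varphi(e')/(2\beta)$ for every $\beta>0$. Take $\beta=1/(2C)$ and rearrange. ∎

**Lemma 6.** *A session under passive control satisfies $\int_0^t\varphi(x)\le\int_0^t\varphi(y)$ for every $t\ge0$.*

*Proof.* Let $s=e_D^{-1}(t)$. A change of variables gives
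$$\int_0^t\bigl(\varphi(x)-\varphi(y)\bigr)=\int_0^sx\log e_D'+\int_s^t(x\log x-x). \tag{6}$$
Fix $\beta\in(0,1)$ and define a profile $\tilde D$ of bounded support as follows. It equals $D$ up to time $s$. On $[s,t]$ it satisfies $1+\tilde D'=x+\beta$, so that $\tilde D(t)=\int_s^t(x+\beta)$. After $t$ it falls with slope $-\beta$ until it reaches zero.

Both profiles give the same deliveries up to time $t$, so $x[\tilde D]=x$ up to time $t$. Since $x[\tilde D]\le1$ afterwards,
$$0\ge\Gamma(\tilde D)\ge\int_0^sx\log e_D'+\int_s^tx\log(x+\beta)+\frac{\log(1-\beta)}{\beta}\int_s^t(x+\beta).$$
As $\beta\to0$, the right side tends to (6). ∎

*Proof of Theorem 1.* By Lemma 6, the right side of (5) is at most the entropy injected during the disturbance, which is finite. By Lemma 5, $\Theta$ is bounded. A nonnegative Lipschitz function that is positive only on a set of finite measure tends to $0$. ∎

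## III. Overview of the Oscillating Network

A background flow of rate $1$, the *carrier*, passes through a row of almost saturated servers, which we call *gates*. It visits each gate $K$ times in succession, where $K$ is large.

Suppose that the carrier's rate is raised to $1+\varepsilon p$ for a time $\ell$. This *pulse* has entropy about $\varepsilon^2p^2\ell/2$. A gate with the right amount of spare capacity absorbs the pulse and then emits it again, with almost no loss of entropy. Meanwhile its height rises and falls in the shape of a tent. As the pulse moves down the row it produces a sequence of overlapping tents.

A small controlled session visits these gates many times. By choosing how often and in what order, we combine the tents into a close approximation of any desired delay profile $D$. If $\Gamma(D)>0$, this session leaves with less entropy than it brought. The gates dissipate almost nothing, so the difference goes into the pulse. We arrange for the pulse to grow taller while its length stays in a fixed range.

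After many such gadgets the pulse is very tall. The carrier then returns to a server at the start of the row and creates a new small pulse there. This step loses most of the entropy. It also shrinks the errors accumulated along the row, which lets the cycle repeat forever.

## IV. Basic Gadget

Throughout Sections IV and V we fix a regular flow control that is not passive.

### A. Basic gadget: the delay pattern

A *field* is a continuous function $V_\theta(t)\ge0$ on $[0,1]\times\mathbb R$ that has bounded support and is uniformly Lipschitz in $t$. We think of $\theta$ as a position along a route. Let $e_\theta(s)$ solve
$$\partial_\theta e_\theta=V_\theta(e_\theta),\qquad e_0(s)=s.$$
Then $D_V(s)=e_1(s)-s$ is a delay profile. It is positive exactly where some $V_\theta$ is positive.

Given an injection rate $x$ with values in $[0,1]$, define the rate $x_\theta$ at position $\theta$ by $x_\theta(e_\theta)e_\theta'=x$. For almost every $s$ we have $\log e_\theta'(s)=\int_0^\theta\partial_tV_\vartheta(e_\vartheta(s))\,d\vartheta$. Hence $x_\theta\le\exp(\operatorname{Lip}V)$ and
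$$\int x\log(1+D_V')=\int_0^1\!\!\int x_\theta\,\partial_tV_\theta\,dt\,d\theta. \tag{7}$$

Say that fields converge *tamely* if they converge uniformly, have a common bounded support and Lipschitz constant, and their $t$-derivatives converge almost everywhere. The quantity (7) is continuous under tame convergence of $V$ together with $L^1$ convergence of $x$ on the support. Indeed, the $x_\theta$ are bounded and converge weakly, because their primitives converge uniformly, while $\partial_tV$ converges in $L^1$.

A *pattern* is a list of continuous functions $m_1,\dots,m_J:[0,1]\to[0,\infty)$. Let $\Lambda(t)=(1-|t|)^+$ be the unit tent. For $\ell>0$ put
$$V^\ell_\theta(t)=\ell\sum_jm_j(\theta)\Lambda(t/\ell-j),\qquad D^\ell=D_{V^\ell}.$$
Then $D^\ell(t)=\ell D^1(t/\ell)$.

**Lemma 7.** *There are a pattern and constants $c>0$ and $0<2\zeta<\ell_1<\ell_2$ such that $\gamma(\ell)=\Gamma(D^\ell)-c\ell$ is continuous, positive on $[\ell_1-\zeta,\ell_1+\zeta]$, and negative on $[\ell_2-\zeta,\ell_2+\zeta]$.*

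*Proof.* Take $D$ with $\Gamma(D)>0$, and shift it so that its support lies in some interval $(1,b)$. The field $U_\theta=D\circ(\mathrm{id}+\theta D)^{-1}$ has flow $\mathrm{id}+\theta D$, so $D_U=D$. Let $C_U$ be its Lipschitz constant. For small $\ell_1$ set
$$m_j(\theta)=\bigl(U_\theta(j\ell_1)/\ell_1-C_U\bigr)^+,\qquad 1\le j\le J=\lceil b/\ell_1\rceil.$$
Then $V^{\ell_1}_\theta$ is the piecewise linear interpolant of $(U_\theta-C_U\ell_1)^+$, and it vanishes wherever $U_\theta$ does. Along a sequence $\ell_1\to0$, these fields converge tamely to $U$. By (R2) and the continuity of (7), $\Gamma(D^{\ell_1})\to\Gamma(D)$.

Fix $\ell_1$, and with it the pattern, so that $\Gamma(D^{\ell_1})>0$. Put $c=\Gamma(D^{\ell_1})/(2\ell_1)$. The same two facts show that $\Gamma(D^\ell)$ is continuous in $\ell$, since $\{D^\ell>0\}$ is a fixed finite union of intervals scaled by $\ell$.

If $D^1(t)>0$, then under $D^\ell$ the measured delay at time $\ell t$ tends to infinity with $\ell$. By (R3) and dominated convergence,
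$$\Gamma(D^\ell)/\ell\ \to\ x_\infty\int\log\bigl(1+(D^1)'\bigr)\le x_\infty\int(D^1)'=0.$$
So $\gamma(\ell_2)<0$ for large $\ell_2$. Choose $\zeta$ by continuity. ∎

### B. Basic gadget: construction

Let $\kappa>0$ be small, and put
$$K=\lceil\kappa^{-2}\rceil,\qquad\alpha=\frac{2K}{K+1}=2-O(\kappa^2).$$
The constants in $O(\cdot)$ terms involving $\kappa$ depend only on $T_0$ and the data of Lemma 7. A second parameter $\varepsilon$ will tend to zero with all others fixed.

A *gadget* is a sequence of gates with *thresholds* $b_j>0$. The carrier visits the first gate $K$ times, then the second $K$ times, and so on. Each gate also has a one-hop background session of cap $\varepsilon^2$. The service rate of gate $j$ is its load plus $\varepsilon Kb_j$. We use two kinds of gadget.

- A *plain gate* is a single gate with no controlled session.
- An *amplifier* has $J+1$ gates, with thresholds $b_1=\dots=b_J=1/\alpha$ and $b_{J+1}=(1+c\kappa)/\alpha$. It has one controlled session, of cap $\kappa\varepsilon^2$.

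The route of the controlled session follows the pattern. For each $j\le J$, place a visit to gate $j$ at each position $\theta$ where $(K/\varepsilon)\int_0^\theta m_j$ first reaches a new positive integer. Then order all visits by position. We put $m_{J+1}=0$.

An amplifier of *level* $p$ is the same gadget with $p\varepsilon$ in place of $\varepsilon$. We state results for level $1$; the others follow by scaling.

### C. Basic gadget: the limit dynamics

Fix a window $[0,T]$ and a sequence of trajectories with $\varepsilon\to0$. We pass to subsequences without comment. Norms without a subscript are $L^2$ norms.

A flow with cap $\lambda$ and rate $\lambda(1+\varepsilon u^\varepsilon)$ has *signal* $u^\varepsilon$. Suppose that $1+\varepsilon u^\varepsilon\le B$ for a constant $B\ge2$, and that $u^\varepsilon$ converges weakly in $L^2$ to a bounded function $u$. We then call $u$ the *limit signal*, and define its *defect*
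$$\Delta(u)=\lim\varepsilon^{-2}\!\int\varphi(1+\varepsilon u^\varepsilon)-\tfrac12\int u^2.$$
For $0\le z\le B$ and $0<z_0\le B$,
$$\frac{(z-z_0)^2}{2B}\le\varphi(z)-\varphi(z_0)-\varphi'(z_0)(z-z_0)\le\frac{(z-z_0)^2}{z_0}. \tag{8}$$
Taking $z=1+\varepsilon u^\varepsilon$ and $z_0=1+\varepsilon u$ gives
$$\frac1{2B}\limsup\|u^\varepsilon-u\|^2\le\Delta(u)\le\limsup\|u^\varepsilon-u\|^2. \tag{9}$$
We use the same terms for $h'/\varepsilon$, viewed as the signal of $e'$.

**Lemma 8.** *Suppose that a gadget is empty at time $0$ and that the carrier enters it with limit signal $u_0$. For an amplifier, assume that $|u_0|\le2$ and that $\kappa$ is small enough in terms of the data of Lemma 7.*

*Then $Kh_j/\varepsilon$ converges uniformly to a Lipschitz function $G_j$. Put $u_j=u_{j-1}-G_j'$. The last of these functions, $u_{\rm out}$, is the limit signal leaving the gadget, and*
$$G_j'=\alpha(u_{j-1}-s_j)\ \text{ where } G_j>0,\qquad u_{j-1}\le s_j\ \text{ where } G_j=0. \tag{10}$$
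*For a plain gate, $s_j=b_j$.*

*For an amplifier, the controlled session's rate, divided by its cap, converges in $L^1$ to some $x$. Its passage times converge uniformly to the flow of $V_\theta=\sum_jm_j(\theta)G_j$, and*
$$s_j=b_j+\kappa\int_0^1m_j(\theta)(1-x_\theta)\,d\theta=b_j+O(\kappa).$$

Lemma 8 does not exclude queues of height $o(\varepsilon)$, and a flow control may react to them. The next lemma bounds how long they are present.

**Lemma 9.** *In the setting of Lemma 8, suppose that all $G_j$ vanish near $T$. Then:*

*(a) With the last term omitted for a plain gate,*
$$\tfrac12\int u_{\rm out}^2+\frac1{2K}\sum_j\int(G_j')^2=\tfrac12\int u_0^2+\kappa\int x\log(1+D_V'). \tag{11}$$

*(b) $\Delta(u_{\rm out})\le\Delta(u_0)$.*

*(c) Let $\beta>0$, and let $Y$ be a closed interval on which $G_j=0$ and $u_{j-1}\le b_j-\beta$. Suppose also that $G_i=0$ on $Y$ for every gate $i$ on the controlled route. Then the time in $Y$ during which gate $j$ is nonempty has limit superior at most $C\sqrt{\Delta(u_0)}$. The constant $C$ depends only on the gadget's fixed parameters, $\beta$, $T$ and $B$.*

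We prove both lemmas in the Appendix.

### D. Basic gadget: a single pulse

A limit signal is a *$(p,\ell)$-pulse starting at $t_0$* if it equals $p$ on $(t_0,t_0+\ell)$, vanishes afterwards, and lies in $[-2p,2p/5]$ before $t_0$. We call the part before $t_0$ the *precursor*.

Suppose that such a pulse enters a plain gate whose threshold $b<p$ exceeds the supremum of the precursor. By (10), the precursor passes unchanged. The gate then fills and drains, with output
$$p-\alpha(p-b)\ \text{ for time }\ell,\qquad\text{then }\ \alpha b\ \text{ for time }\ell(p/b-1),\qquad\text{then }0. \tag{12}$$

**Lemma 10.** *For every $\omega>0$, the following holds for all small enough $\kappa$. Let a $(1,\ell)$-pulse starting at $t_0\ge T_0$ enter an amplifier that is empty at time $0$, where $\ell\in[\ell_1-\zeta,\ell_2+\zeta]$ and $T\ge t_0+(J+3)\ell$.*

*Then the output is a $(1+c\kappa,\ell')$-pulse starting at $t_0+(J+1)\ell+O(\kappa)$. Its precursor equals the old one before $t_0$ and is $O(\kappa)$ after $t_0$. If $\Delta(u_0)$ is below a positive bound that depends only on $\kappa$, $T$ and $B$, then*
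$$|\ell'-\ell-2\kappa\gamma(\ell)|\le\omega\kappa. \tag{13}$$

*Proof.* We have $s_j=1/2+O(\kappa)$. Put $t_1=t_0+\ell$. By (10) and induction on $j$, the function $G_j$ vanishes until $t_{j-1}$. It then rises with slope $1+O(\kappa)$ until $t_j$, when its input drops to zero. It falls with slope $-\alpha s_j$ until it reaches zero at a time $t_{j+1}=t_j+\ell+O(\kappa)$, and it stays there.

Accordingly, $u_j$ is $O(\kappa)$ on $(t_0,t_j)$, equals $\alpha s_j=1+O(\kappa)$ on $(t_j,t_{j+1})$, and vanishes afterwards. This continues the induction. Since $\alpha s_{J+1}=1+c\kappa$ exactly, the output has the stated form.

In (11) the parts before $t_0$ cancel. The new precursor and the sum over $j$ each contribute $O(\kappa^2)$. Hence
$$\ell'=\ell+2\kappa\Bigl(\int x\log(1+D_V')-c\ell\Bigr)+O(\kappa^2). \tag{14}$$

The set $\{D_V=0\}$ consists of at most $J+1$ intervals. On these, each gate of the controlled route has $G_j=0$ and $u_{j-1}\le2/5\le b_j-1/10$. By Lemma 9(c), we can choose the bound on $\Delta(u_0)$ so that the session is congested on this set for time at most $\kappa$, once $\varepsilon$ is small.

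It remains to show that the integral in (14) differs from $\Gamma(D^\ell)$ by $o(1)$, uniformly as $\kappa\to0$. Consider any sequence of instances with $\kappa\to0$ and $\ell\to\ell_*$. Shift time so that $t_0=0$, and put $b=(J+2)\ell_*$. By the description of the $G_j$, the fields $V$ converge tamely to $V^{\ell_*}$. The intervals $(t_{j-1},t_{j+1})$ that make up $\{D_V>0\}$ converge to those that make up $\{D^{\ell_*}>0\}$.

From each instance pick one trajectory with $\varepsilon$ so small that the bound on congested time holds, its delay profile is within $\kappa$ of $D_V$ on $[-T_0,b]$, and its normalized rate is within $\kappa$ of $x$ in $L^1$. Axiom (R2) applies to these trajectories. It gives $x\to x[D^{\ell_*}]$ in $L^1[0,b]$. By the continuity of (7), the integral tends to $\Gamma(D^{\ell_*})$, and so does $\Gamma(D^\ell)$. ∎

## V. Full Construction

### A. Full construction: the layout

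The carrier is injected at a server $Z$, the *junction*. It then passes through the *row*, which consists of the following gadgets in order.

1. Two plain gates, with thresholds $3/(4\alpha)$ and $1/\alpha$.
2. $n$ amplifiers, of levels $(1+c\kappa)^i$ for $i=0,\dots,n-1$.
3. $n_0=\lceil(T_0+2)/\ell_1\rceil$ plain gates, with thresholds $(1-1/\alpha)(\alpha-1)^i(1+c\kappa)^n$ for $i=0,\dots,n_0-1$.

Finally the carrier visits $Z$ once more and leaves the network.

Put $P=(\alpha-1)^{n_0}(1+c\kappa)^n$. A one-hop background session brings the load of $Z$ to $L=4P/9$. The service rate of $Z$ is $L+\varepsilon P/3$.

The carrier consists of $N=\lceil1/\varepsilon\rceil$ background sessions of cap $1/N$. They differ only in the propagation delay from the last gate back to $Z$, which is $\tau+iw/N$ for the $i$-th session. There are no other propagation delays. If $u^\varepsilon$ is the signal leaving the row, then the signal returning to $Z$ is
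$$v^\varepsilon(t)=\frac1N\sum_{i=1}^Nu^\varepsilon(t-\tau-iw/N). \tag{15}$$

Let $\omega$ be the minimum of $|\gamma|$ on the two intervals of Lemma 7. We choose the parameters in the following order.

1. Choose $\kappa$ small, and in particular as in Lemma 10.
2. Choose $n\ge\zeta/(\omega\kappa)$ so large that $L-1\ge200(K+1)$.
3. Put $T_1=T_0+1+2\ell_2\bigl(8+n(J+3)+n_0\bigr)$ and $\tau=T_1+2$.
4. Choose $w<1$ small, and then an error tolerance $\eta\le w^{3/2}$ small.
5. Choose $\varepsilon$ small.

Write $\mathcal I=[\ell_1-\zeta/2,\ell_2+\zeta/2]$.

### B. Full construction: one pass through the row

For $t_0\in[T_0,T_0+1]$ and $\ell\in\mathcal I$, define the trapezoid
$$\bar v(t)=\frac Pw\int_0^w\mathbf 1_{(t_0,t_0+\ell)}(t-r)\,dr.$$

**Lemma 11.** *Let $T\in[\tau,2\tau]$, and let all queues be empty at time $0$. Suppose that the returning carrier has limit signal $v$, with $\limsup\|v^\varepsilon-v\|\le2\eta$. Suppose also that $|v-\bar v|\le w$ up to time $t_0+4\ell$, and that $v\le P/4+w$ afterwards. Then:*

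*(a) The limit signal $u$ leaving the row is a $(P,\ell')$-pulse with $\ell'\in\mathcal I$, starting at some $t_*\in[T_0+2,T_1]$. Its precursor is at most $P/4$ and vanishes on $(t_*-T_0-2,t_*)$.*

*(b) $\limsup\|u^\varepsilon-u\|\le\eta/5$.*

*(c) For small $\varepsilon$, the height of $Z$ reaches $\varepsilon\ell_1/2$ before time $T_1$, and all queues are empty at some time in $[T-1,T]$.*

*Proof.* **The junction.** By (2), $h_Z/\varepsilon$ is the function $\mu_Z^{-1}\int_0^t(v^\varepsilon-P/3)$ reflected at zero. It therefore converges uniformly to the reflection $H$ of $L^{-1}\int_0^t(v-P/3)$. Lemma 4 and (8) bound $h_Z'/\varepsilon$ and the output signals in $L^2$. Integrating the last equation of (2) then shows that $Z$ subtracts $H'$ from the limit signal of each flow. So the carrier enters the row with limit signal $-H'$.

Up to errors $O(w)$, the function $H$ rises with slope $3/2$ on $(t_0,t_0+\ell)$ and then falls with slope $3/4$. It returns to zero at a time $t_Z=t_0+3\ell+O(w)$ and stays there. This proves the first part of (c).

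We need three pointwise facts about $-H'$, which equals $(P/3-v)/L$ where $H>0$.

- It is always at least $-2$.
- Before $t_0+\ell$ it is at most $2w$. Indeed, $\bar v$ is nondecreasing there, so once $v$ has exceeded $P/3$ it stays above $P/3-2w$.
- On $(t_0+\ell,t_Z)$ it is within $w$ of a nondecreasing function that equals $3/4$ from time $t_0+\ell+w$ on.

**The first two gates.** Let $b=3/(4\alpha)$. The first gate fills only after its input has exceeded $b$, and from then until $t_Z$ the input is at least $b-2w$. By (10), its output before $t_Z$ lies in $[-2,b+2w]$. After $t_Z$ the output is exactly $3/4$ for a time $2(\alpha-1)\ell+O(w)$, and is then zero.

For small $\kappa$ and $w$ we have $b+2w\le2/5<1/\alpha$, so the calculation (12) applies to the second gate. Its output is a pulse of height $1$ and length $\ell+O(w+\kappa^2)$. This length lies in $[\ell_1-\zeta,\ell_2+\zeta]$.

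**Defects.** Group the arrivals at $Z$ into the returning flow and a constant flow of rate $L-1$. Since $L(H')^2=(v-P/3)H'$ and $H(0)=H(T)=0$,
$$\tfrac12\int(v-H')^2+\tfrac{L-1}2\int(H')^2+\tfrac L2\int(H')^2=\tfrac12\int v^2.$$
The terms on the left correspond to the two outputs and to $\mu\varphi(e')$ in Lemma 4. Integrate that lemma, divide by $\varepsilon^2$, drop $W(T)\ge0$, and subtract the identity above. This gives
$$(L-1)\,\Delta(\text{row input})+L\,\Delta(H')\le\Delta(v)\le4\eta^2. \tag{16}$$
By Lemma 9(b), applied to each gadget in turn as we follow the pulse, the defect never increases along the row. Hence (13) holds at every amplifier if $\eta$ is small.

**The amplifiers.** By (13), each amplifier changes the length by $O(\kappa)$, which is less than $\zeta$. Within $\zeta$ of $\ell_1$ it increases the length by at least $\omega\kappa$. Within $\zeta$ of $\ell_2$ it decreases the length by at least $\omega\kappa$. So the length enters $[\ell_1,\ell_2]$ within $n$ amplifiers and does not leave. The final precursor is at most $\max(2/5,O(\kappa P))\le P/4$.

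**The last gates.** By (12), each of the last $n_0$ gates emits signal $0$ while it fills. It multiplies the height of the pulse by $\alpha-1$ and divides its length by $\alpha-1$. This proves (a). All the limit queues vanish from time $T_1$ on.

The carrier leaves the last gate at rate at most $K+1$. By (9) and (16),
$$\limsup\|u^\varepsilon-u\|^2\le\frac{2(K+1)\cdot4\eta^2}{L-1}\le\frac{\eta^2}{25},$$
which is (b).

On $[T-1,T]$ every gate has limit input $0$. By Lemma 9(c), the gates are nonempty there for total time at most $C\eta+o(1)$, where $C$ does not depend on $\eta$. The same holds for $Z$: on this interval $H'=0$, and where $Z$ is nonempty,
$$P/12-w\le|v^\varepsilon-v|+\mu_Z|h_Z'/\varepsilon|,$$
so (9) and (16) apply. For small $\eta$ the total is less than $1$, which completes (c). ∎

### C. Full construction: proof of the main theorem

Say that the network is *charged* at time $t$ if the following two conditions hold.

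- All queues are empty at time $t$.
- On $[t-\tau-w,t]$, the signal $u^\varepsilon$ is within $L^2$ distance $\eta$ of $P\mathbf 1_{(s,s+\ell)}$, for some $\ell\in\mathcal I$ and some $s$ with $s+\tau-t\in[T_0,T_0+1]$.

In words, a tall pulse is on its way back and will reach $Z$ in about $T_0$ time units.

**Lemma 12.** *For all small enough $\varepsilon$, a trajectory that is charged at time $t$ is charged again at some time in $[t+\tau-1,t+2\tau]$. In between, the height of $Z$ reaches $\varepsilon\ell_1/2$.*

*Proof.* Suppose not, and take counterexamples with $\varepsilon\to0$, shifted so that $t=0$. We may assume that $s$ and $\ell$ converge, and that $u^\varepsilon$ converges weakly to some $u$ on $[-\tau-w,0]$. On that interval,
$$\|u-P\mathbf 1_{(s,s+\ell)}\|^2+\limsup\|u^\varepsilon-u\|^2\le\eta^2.$$

Translation is continuous in $L^2$, so the averages (15) of the fixed function $u$ converge strongly to
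$$v(t)=\frac1w\int_0^wu(t-\tau-r)\,dr.$$
Applying the same fact to test functions shows that $v^\varepsilon$ converges weakly to $v$ on $[0,\tau]$. Averaging does not increase norms, so $\limsup\|v^\varepsilon-v\|\le\eta$. By the Cauchy–Schwarz inequality, $|v-\bar v|\le\eta/\sqrt w\le w$, with $t_0=s+\tau$.

Lemma 11 therefore applies with $T=\tau$. It extends $u$ to $[0,\tau]$ as a pulse starting at some time $t_*$.

Now put $T=t_*+\tau-T_0$. On $[0,T]$, the returning signal involves $u^\varepsilon$ only up to time $t_*-T_0\le\tau$. So it involves the new precursor but not the new pulse. By parts (a) and (b) of Lemma 11, we have $v\le P/4+w$ on $[\tau,T]$ and $\limsup\|v^\varepsilon-v\|\le2\eta$ on $[0,T]$. Hence Lemma 11 applies again on this longer window, and yields the same pulse.

By part (c), all queues are empty at some time $t'\in[T-1,T]$. By (a), we have $u=P\mathbf 1_{(t_*,t_*+\ell')}$ on $[t'-\tau-w,t']$. By (b), $u^\varepsilon$ is within $\eta$ of this function for small $\varepsilon$. Finally, $t_*+\tau-t'\in[T_0,T_0+1]$.

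So the network is charged at $t'$, and $Z$ has reached the required height. This is a contradiction. ∎

*Proof of Theorem 2.* Fix $\varepsilon$ as in Lemma 12. As the disturbance, let the one-hop session at $Z$ inject at the extra rate $\varepsilon v^\varepsilon$, where $v^\varepsilon$ is given by (15) for the signal $P\mathbf 1_{(T_0-\tau,\,T_0-\tau+\ell_1)}$.

This extra fluid and the returning carrier both leave the network after $Z$, and FIFO treats them alike. The queues therefore evolve exactly as if the network were charged at time $0$. By Lemma 12 it is charged again and again, which proves the first assertion with $C_0=4\tau$ and $c_0=\varepsilon\ell_1/2$.

Heights are Lipschitz, so $\Theta(t)$ grows linearly. By Lemma 5 and (5), so does $\sum_S\lambda_S\int_0^t\varphi(x_S)$, summed over the controlled sessions. Since $\varphi(x)\le1-x$ on $[0,1]$, the second assertion follows. ∎

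## VI. Three Families of Flow Controls

In this section we prove Theorem 3.

**One-bit controls.** Suppose that $x$ is nondecreasing on each maximal interval of congestion. Since $D$ vanishes at the ends of such an interval, the interval contributes at most $\int xD'=-\int D\,dx\le0$ to $\Gamma(D)$. Outside these intervals, $D'=0$ almost everywhere.

Conversely, suppose that $x$ is not nondecreasing on one of them. Then there is a smooth $\psi\ge0$, with compact support in that interval, such that $\int x\psi'>0$. For small $\beta>0$, the profile $\beta\psi+\beta^2D$ has the same congested set as $D$, and hence the same rate $x$. Its value of $\Gamma$ is $\beta\int x\psi'+O(\beta^2)>0$. This proves (a).

We also check that AIAD and AIMD are regular. Their rates are Lipschitz, which gives (R1). The distance between two runs does not grow while their congestion bits agree, and grows at bounded speed otherwise. Every run reaches the cap after a bounded time without congestion. These two facts give (R2). Finally, a session has been congested for the last $R(t)$ time units, which gives (R3).

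**Backlog rules.** By convexity,
$$\varphi(x)-\varphi(y)\le(x-y)\log x=q'\log f(q).$$
The right side is the derivative of a function of $q$. Since $q$ vanishes before and after the support of $D$, equation (3) gives $\Gamma(D)\le0$.

**Delay rules.** Let $D(t)=r+\beta\sin\nu t$ for many periods, with fixed transitions from and to zero at the two ends. In the periodic part, $R(t)=r+\beta\sin\nu(t-r)+O(\beta^2)$. Expanding in $\beta$, the average of $f(R)\log(1+D')$ over a period is
$$\beta^2\Bigl(-\tfrac12f'(r)\,\nu\sin\nu r-\tfrac14f(r)\,\nu^2\Bigr)+o(\beta^2).$$
If $-rf'(r)>f(r)/2$, the bracket is positive for small $\nu$. Fix such a $\nu$, and then a small $\beta$. The two ends contribute a bounded amount, so $\Gamma(D)>0$ when there are enough periods.

**Regularity in (b) and (c).** We have $q'\le1$ and $R'\le1$. So in both rules the rate falls at bounded speed, which gives (R1).

In (R2) take $T_0=2$. The measured delays then converge uniformly on $[-1,b]$, which settles the delay rule. For the backlog rule, the backlogs tend to zero on $[-1,0]$, and Gronwall's inequality gives convergence on $[0,b]$.

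Axiom (R3) holds with $x_\infty=\inf f$. For the backlog rule this uses $q\ge R\inf f$. ∎

## VII. Conclusions

We have shown that for regular flow controls, recovery in all strictly feasible FIFO networks with background traffic is decided by the sign of one integral. In particular, a sudden back-off can be safe where a gradual one is not.

Several questions remain. Our construction spreads the carrier's propagation delays in order to remove small errors. We would like to know whether Theorem 2 holds without propagation delays or without background sessions, and whether axiom (R3) can be dropped.

The construction also uses loads close to the service rates. A fixed bound on the utilization might make further controls safe.

Lastly, Theorem 3(c) gives only a necessary condition for a delay rule to be passive. We do not know exactly which of the rules $x=\min(1,R^{-\sigma})$ with $0<\sigma\le1/2$ are passive.

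## Appendix: Limit Arguments

We treat an amplifier. For a plain gate, omit all terms that involve the controlled session. Write $G_j^\varepsilon=Kh_j/\varepsilon$, $M_j=\int_0^1m_j$ and $M=\sum_jM_j$.

### A. Proof of Lemma 8

**Compactness.** The service rates tend to $K$. Hence all carrier rates and all $e_j'$ are bounded uniformly in $\varepsilon$. The entropy that enters the gadget during $[0,T]$ is $O(\varepsilon^2)$. Summing Lemma 4 over the gates shows that $W_j(t)=O(\varepsilon^2)$. By (8), it also shows that $(G_j^\varepsilon)'$ and the output signal are bounded in $L^2$.

We may therefore assume that $G_j^\varepsilon\to G_j$ uniformly, with weakly convergent derivatives. By (R1), we may assume that the normalized controlled rate $x^\varepsilon$ converges to some $x$ in $L^1$.

The carrier fluid that is waiting on its $k$-th visit to gate $j$ is $\int_t^{e_j(t)}d_k$. By the Cauchy–Schwarz inequality and (8), this differs from $h_j(t)$ by at most $C\sqrt{h_jW_j}=O(\varepsilon^{3/2})$. So the carrier fluid that has completed this visit during $[0,t]$ is
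$$t+\varepsilon\Bigl(\int_0^tu_0-\sum_{i<j}G_i(t)-\frac kKG_j(t)\Bigr)+o(\varepsilon). \tag{17}$$
In particular, the output signal converges weakly to $u_{\rm out}$.

**The balance equation.** For a visit $k$ of the controlled session, let $\sigma_k(t)$ be the injection time of the fluid that completes this visit at time $t$. Put
$$F_j^\varepsilon(t)=\frac\varepsilon K\sum_{k\text{ at gate }j}\int_0^{\sigma_k(t)}x^\varepsilon.$$
Gate $j$ serves $\varepsilon K\kappa F_j^\varepsilon(t)$ units of controlled fluid during $[0,t]$. The functions $F_j^\varepsilon$ are nondecreasing and uniformly bounded, so we may assume that they converge pointwise to some $F_j$.

Let $\varepsilon KI_j^\varepsilon(t)$ be the capacity of gate $j$ left unused during $[0,t]$. Service and unused capacity add up to $\mu_jt$. Summing (17) over the $K$ visits and dividing by $\varepsilon K$, we obtain in the limit
$$\frac{G_j}\alpha=\Phi_j+I_j,\qquad\Phi_j(t)=\int_0^tu_0-\sum_{i<j}G_i(t)-b_jt+\kappa\bigl(F_j(t)-M_jt\bigr). \tag{18}$$
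Here $I_j$ is nondecreasing, and it is constant on closed intervals where $G_j>0$. By considering the last zero of $G_j$ in $[s,t]$, if there is one, we get
$$|G_j(t)-G_j(s)|\le\alpha\sup_{s\le r\le t}|\Phi_j(t)-\Phi_j(r)|. \tag{19}$$

**A Lipschitz bound.** Fix $\delta>0$. For $T'\le T$, let $\xi=\xi(T')$ be the least number such that
$$|G_j(t)-G_j(s)|\le\xi\,(t-s+\delta)\quad\text{for all } j\text{ and }0\le s\le t\le T'.$$
The function $\xi$ is continuous, and $\xi(0)=0$.

Passing through one visit multiplies the quantity $t-s+\delta$ by at least $1-(\varepsilon/K)(\xi+o(1))$. The controlled route has at most $KM/\varepsilon$ visits. Hence, for $s\le t\le T'$,
$$\sigma_k(t)-\sigma_k(s)\le\exp\bigl(M\xi+o(1)\bigr)(t-s+\delta),$$
and so $F_j(t)-F_j(s)\le M\exp(M\xi)(t-s+\delta)$.

We have $|u_0|\le2$, $b_j\le1$ and $\alpha\le2$. Applying (19) to the gates in order gives
$$\xi\le C_1\bigl(1+\kappa\exp(M\xi)\bigr),$$
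where $C_1$ depends only on $J$ and $M$. If $\kappa\exp(2MC_1)<1$, then $\xi$ can never equal $2C_1$. By continuity, $\xi(T)<2C_1$. Letting $\delta\to0$, we conclude that every $G_j$ is $2C_1$-Lipschitz.

**The controlled session.** A visit to gate $j$ at time $t$ delays a particle by $(\varepsilon/K)G_j^\varepsilon(t)$. The positions of these visits, each given weight $\varepsilon/K$, converge to the measure $m_j(\theta)\,d\theta$. So every limit of a particle's passage times solves $dt/d\theta=V_\theta(t)$. Since $V$ is Lipschitz, this solution is unique and the convergence is uniform.

It follows that $F_j'=\int m_jx_\theta\,d\theta$, with $0\le x_\theta\le\exp(2MC_1)$. Differentiating (18) gives (10) and the formula for $s_j$. ∎

### B. Proof of Lemma 9

**Part (a).** By (10), $(G_j')^2=\alpha G_j'(u_{j-1}-s_j)$. Since $1/\alpha-1/2=1/(2K)$, this gives
$$\tfrac12u_j^2+\frac1{2K}(G_j')^2=\tfrac12u_{j-1}^2-s_jG_j'.$$
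Integrate and sum over $j$. The constant part of $s_j$ contributes nothing, because $G_j(0)=G_j(T)=0$. The rest contributes $\kappa\iint x_\theta\,\partial_tV_\theta$, and (7) gives (11).

**Part (b).** Sum Lemma 4 over the gates, integrate, and divide by $\varepsilon^2$. Drop the stored entropy at time $T$ and the output entropy of the one-hop sessions, both of which are nonnegative.

For the controlled session, $\int\varphi(x^\varepsilon)\to\int\varphi(x)$. The primitive of its normalized delivery rate $y^\varepsilon$ converges uniformly to that of $x_1$. By convexity, $\liminf\int\varphi(y^\varepsilon)\ge\int\varphi(x_1)$. Using (3) and subtracting (11), we obtain
$$\Delta(u_{\rm out})+K\sum_j\Delta(G_j'/K)\le\Delta(u_0).$$
This proves (b). By (9) it also gives
$$\limsup\Bigl(\|u_0^\varepsilon-u_0\|_1+\sum_j\|(G_j^\varepsilon)'-G_j'\|_1\Bigr)\le C\sqrt{\Delta(u_0)}. \tag{20}$$

**Part (c).** Consider one visit of the carrier, with input signal $z^\varepsilon$ and output signal $\tilde z^\varepsilon$. By (2), $\tilde z^\varepsilon(e)\,e'=z^\varepsilon-h'/\varepsilon$. For continuous $\psi$ we have $\psi(e)e'\to\psi$ in $L^1$. A change of variables therefore gives
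$$\limsup\|\tilde z^\varepsilon-\psi\|_1\le\limsup\|z^\varepsilon-h'/\varepsilon-\psi\|_1.$$
By density this holds for all $\psi\in L^1$.

Let $z_k^\varepsilon$ be the signal leaving the carrier's $k$-th visit to gate $j$. By (20) and induction along the route, its $L^1$ distance from $u_{j-1}-(k/K)G_j'$ has limit superior at most $C\sqrt{\Delta(u_0)}$. On $Y$ this function equals $u_{j-1}$.

When gate $j$ is nonempty, its departure rates add up to its load plus $\varepsilon Kb_j$. Hence, on $Y$,
$$K\beta\,\mathbf 1_{\{h_j>0\}}\le\sum_{k=1}^K|z_k^\varepsilon-u_{j-1}|+\frac1\varepsilon\sum_{\text{other visits }k}(d_k-\lambda_k)^+. \tag{21}$$
We have just bounded the integral of the first sum. The one-hop session contributes at most $\varepsilon T$ to the integral of the second.

For a visit $k$ of the controlled session, follow $Y$ backward along the route, applying (4) at each step. The endpoints of $Y$ move by $o(1)$ in total, because $V$ vanishes on $Y$. At the source there is no flow above the cap. Thus, for an $o(1)$-neighborhood $Y^\varepsilon$ of $Y$,
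$$\int_Y(d_k-\lambda_k)^+\le\kappa\varepsilon^2\sum_iM_i\int_{Y^\varepsilon}|(G_i^\varepsilon)'|\le\varepsilon^2\bigl(C\sqrt{\Delta(u_0)}+o(1)\bigr).$$
The last step uses (20) and the fact that $G_i'=0$ on $Y$ whenever $M_i>0$. There are at most $KM/\varepsilon$ such visits, so integrating (21) over $Y$ proves (c). ∎
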